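# A dimension-free continuity result for learning revealing POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an agent in an unknown partially observable Markov decision process with arbitrarily many world states. Suppose that the process is, at every world state, within total variation $\epsilon$ of a small model from a known class, and that the observation channels in this class have inverses of norm at most $\Lambda$. We show that polynomially many episodes suffice to learn a model that predicts the $\gamma$-discounted reward of every policy up to $O(\Lambda^2\epsilon/(1-\gamma))$ plus a prescribed tolerance. For given $\Lambda$, this error does not depend on the numbers of states, observations or actions. As a consequence, one can learn nearly optimal memoryless policies whose randomization is bounded by the ambiguity of the model channels. The result concerns samples, not running time. It fails if the state is revealed only by two consecutive observations. In that case, with $n$ model states, every learner that uses polynomially many episodes can be made to lose a further factor $n^{1/2-o(1)}$.

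**Keywords:** POMDPs, reinforcement learning, misspecification, memoryless stochastic policy

## 1 Introduction

Learning to act in a partially observable Markov decision process (POMDP) can take a number of trials that is exponential in the horizon (Krishnamurthy et al., 2016). Positive results therefore assume some structure. A central assumption is that the observation channel is *revealing*, meaning that the distribution of the state can be stably recovered from the distribution of the observation. Revealing POMDPs can be learned from polynomially many episodes (see Jin et al., 2020; Liu et al., 2022, 2023; Chen et al., 2023).

In practice such structure holds only approximately. For planning, this does little harm. Rauh et al. (2021) show that changing the observation channel by $\epsilon$ at every world state changes the reward of a memoryless policy by $O(\epsilon/(1-\gamma))$, regardless of the size of the system. They deduce that simple, nearly optimal policies exist, and they suggest using continuity when the agent has to estimate the world model.

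Two obstacles arise in that setting. First, sensor errors may depend on circumstances that the model leaves out, so that the actual world is neither small nor revealing. Second, errors that are rare overall need not be rare among the occurrences of a given observation. If exploration is spread evenly over $n$ states, errors of rate $\epsilon$ can swamp the data on about $\epsilon n$ of them, and these may be the states that a good policy visits.

Accordingly, error bounds for learning usually carry a dimension factor. The analyses of revealing POMDPs cited above pass from tested to untested policies by a linear dimension argument, which multiplies errors by a power of the dimension. Similar factors occur for corrupted Markov decision processes (MDPs) (Wei et al., 2022) and in the learning bound that Song et al. (2025) apply to perturbed block MDPs. With $d$ linear features, a factor of about $\sqrt d$ is unavoidable for sample efficient learners (Du et al., 2020; Lattimore et al., 2020). The closest positive result that we know is by Amortila et al. (2024), who avoid amplification in fully observed problems with a uniformly small approximation error. Sensor errors are not of this kind, since the prediction made at a spurious observation can be entirely wrong.

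This leads to the question: Can an agent that has to learn the model attain the dimension-free accuracy that continuity guarantees to a planner? We show that it can if the models are revealing, up to a factor depending only on how well their channels can be inverted. Both the observation channel and the transitions may be perturbed, and the learned model is accurate for all policies at once. We also show that the conclusion fails for models that are revealed by two observations, and that it fails if the world is only assumed to produce nearly the same observation process as a model.

## 2 POMDPs, revealing channels and perturbations

We fix finite sets $\mathcal S$ of observations and $\mathcal A$ of actions.

**Definition 1.** A *POMDP* $P=(\mathcal W,\alpha,\beta,\mu)$ consists of

1. a finite set $\mathcal W$ of world states,
2. Markov kernels $\alpha:\mathcal W\times\mathcal A\to\mathcal W$ (transitions) and $\beta:\mathcal W\to\mathcal S$ (observation channel),
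3. a starting distribution $\mu$ on $\mathcal W$.

A *policy* $\pi$ chooses each action, possibly at random, from the observations and actions so far. It is *memoryless* if it is given by a kernel $\mathcal S\to\mathcal A$. We write $(W^t,S^t,A^t)_{t\ge0}$ for the resulting process.

As is usual in learning, the reward signal is part of the observation. For a known function $r:\mathcal S\to[0,1]$ and $0\le\gamma<1$, the discounted reward is
$$\mathcal R^P_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,r(S^t).$$
The following theorem of Montúfar and Rauh (2017) holds for arbitrary rewards $R(w,a)$. We need the case $R(w,a)=\sum_s\beta(s|w)r(s)$.

**Theorem 2.** *Every POMDP has a policy $\pi$ that is optimal among memoryless policies and satisfies $|\operatorname{supp}\pi(\cdot|s)|\le\max\{1,|\operatorname{supp}\beta(s|\cdot)|\}$ for all $s$.*

A *model* is a POMDP $M=(\mathcal X_M,\alpha_M,\beta_M,\mu_M)$ that the agent uses to describe the world.

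**Definition 3.** A model $M$ is *$\Lambda$-revealing* if there is a real matrix $G_M$ such that, for all $x,x'\in\mathcal X_M$ and $s\in\mathcal S$,
$$\sum_{s'}G_M(x|s')\beta_M(s'|x')=\mathbf 1[x=x'],\qquad \sum_{y}G_M(y|s)=1,\qquad\sum_{y}|G_M(y|s)|\le\Lambda .$$

This is an $\ell_1$ form of the usual revealing condition, and it forces $\Lambda\ge1$. The middle equation is a normalization. If $G$ is any left inverse of $\beta_M$ with $\ell_1$ operator norm $c$, then adding $1-\sum_yG(y|s)$ to one fixed row gives such a matrix with $\Lambda=1+2c$.

If each observation is compatible with at most one state, we can take $\Lambda=1$. The condition also allows very ambiguous channels. For instance, if the sensor shows the state with probability $\kappa$ and otherwise shows a random state from a fixed distribution, we can take $\Lambda=2/\kappa$, for any number of states.

**Definition 4.** A POMDP $P$ is an *$\epsilon$-perturbation* of $M$ if there is a map $\phi:\mathcal W\to\mathcal X_M$ such that $\|\phi_*\mu-\mu_M\|_{TV}\le\epsilon$ and, for all $w$ and $a$,
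$$\|\beta(\cdot|w)-\beta_M(\cdot|\phi(w))\|_{TV}\le\epsilon,\qquad \|\phi_*\alpha(\cdot|w,a)-\alpha_M(\cdot|\phi(w),a)\|_{TV}\le\epsilon .$$
Here $\phi_*$ denotes the image of a distribution under $\phi$.

Rauh et al. (2021) consider the case where $\phi$ is the identity and only $\beta$ changes. For learning, it is essential that $\mathcal W$ may be much larger than $\mathcal X_M$. The errors can then depend on hidden variables and on long stretches of the past, and $P$ need not be revealing.

We compare POMDPs by what the agent sees. Let $P^\pi_t$ be the law of $(S^0,A^0,\dots,S^t,A^t)$, and put
$$d_\pi(P,M)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\|P^\pi_t-M^\pi_t\|_{TV}.$$
This is a pseudometric, and $|\mathcal R^P_\gamma(\pi)-\mathcal R^M_\gamma(\pi)|\le d_\pi(P,M)$.

If $P$ is an $\epsilon$-perturbation of $M$, coupling the first $t+1$ states and observations one at a time gives $\|P^\pi_t-M^\pi_t\|_{TV}\le2(t+1)\epsilon$. Hence
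$$d_\pi(P,M)\le\frac{2\epsilon}{1-\gamma}\qquad\text{for all }\pi.\tag{1}$$
This is the continuity bound of Rauh et al. (2021), adapted to our setting.

A *learner* interacts with $P$ in episodes. Each episode starts afresh from $\mu$ and ends when the learner chooses. The learner sees only observations and its own actions. Inequality (1) does not tell it how to find a good model.

## 3 Continuity of learning and localization of nearly optimal policies

Let $\mathcal M$ be a finite class of $\Lambda$-revealing models, each with at most $n$ states, and let $\delta,\xi\in(0,1)$. The learner knows $\mathcal M,\Lambda,\gamma,\delta$ and $\xi$. It does not know $\epsilon$ or anything about $\mathcal W$. We put
$$\eta=258\,\frac{\Lambda^2\epsilon}{1-\gamma}+\delta .$$
By *polynomially many episodes* we mean a number polynomial in $n$, $|\mathcal A|$, $\Lambda$, $1/(1-\gamma)$, $1/\delta$ and $\log(|\mathcal M|/\xi)$. The episodes of our learner have expected length $O(1/(1-\gamma))$.

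**Theorem 5.** *Suppose that $|\operatorname{supp}\beta_M(s|\cdot)|\le k(s)$ for all $M\in\mathcal M$ and $s\in\mathcal S$, where $k(s)\ge1$. There is a learner that uses polynomially many episodes and returns a memoryless policy $\hat\pi$ with $|\operatorname{supp}\hat\pi(\cdot|s)|\le k(s)$ for all $s$. If $P$ is an $\epsilon$-perturbation of a member of $\mathcal M$, then with probability at least $1-\xi$,*
$$\mathcal R^P_\gamma(\hat\pi)\ge\mathcal R^P_\gamma(\pi)-2\eta\qquad\text{for every memoryless policy }\pi .$$

We obtain this from our main result, which concerns the whole world model.

**Theorem 6.** *There is a learner that uses polynomially many episodes and returns a model $\hat M\in\mathcal M$ with the following property. If $P$ is an $\epsilon$-perturbation of a member of $\mathcal M$, then with probability at least $1-\xi$,*
$$d_\pi(P,\hat M)\le\eta\qquad\text{for every policy }\pi,\text{ with or without memory}.$$
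*In particular, for every reward $r$ and every class of policies, a policy that is optimal in that class for $\hat M$ is within $2\eta$ of optimal in that class for $P$.*

The number of episodes does not depend on $|\mathcal W|$, and it depends on $\mathcal S$ only through $\log|\mathcal M|$.

The theorems also apply to the class of *all* $\Lambda$-revealing models with at most $n$ states, with or without the support constraint. Divide the parameter space into boxes of side $\delta'/(n+|\mathcal S|)$, and keep one member from each box that meets the class. This increases $\epsilon$ by at most $\delta'$ and gives
$$\log|\mathcal M|=O\big(n(n|\mathcal A|+|\mathcal S|)\log((n+|\mathcal S|)/\delta')\big).$$
With $\delta'=(1-\gamma)\delta/(258\Lambda^2)$, the error $\eta$ grows by at most $\delta$.

We next describe the limits of these results. We say that a learner *loses $c$* on a family of POMDPs if, on some member, the expected reward of its output is at least $c$ below that of the best deterministic memoryless policy. The output may be any policy.

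Call a model *two-step decodable forward* if there is an action such that the observations immediately before and after it determine the state in which it was taken. This is a strong form of the multi-step revealing condition, under which unperturbed POMDPs can still be learned from polynomially many episodes (Liu et al., 2022).

**Theorem 7.** *Let $m\ge2$, let $q\ge4m$ be prime, and put $\gamma=m/(m+1)$ and $\epsilon=m/q$. There are $2^m$ models that are two-step decodable forward, with three actions, $n=2mq^2+8$ states and at most $n$ observations, and an $\epsilon$-perturbation of each in which only the observation channel has errors, such that every learner using fewer than $2^{m-2}$ episodes loses $1/16$ on these perturbations.*

Take $m=\lceil\log^2q\rceil$ and let $q\to\infty$. Then $2^{m-2}$ exceeds every polynomial in $n$, and the loss is $n^{1/2-o(1)}\epsilon/(1-\gamma)$.

The same family shows that $\Lambda^2$ in Theorem 6 cannot be replaced by $O(\Lambda^c)$ with $c<1$. Modify each model so that, with probability $\epsilon$, its sensor displays the state using a new symbol. The new models are $(1+2/\epsilon)$-revealing, and the same worlds are $2\epsilon$-perturbations of them. For these models $\Lambda^c\epsilon/(1-\gamma)\to0$, while the loss remains $1/16$.

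**Theorem 8.** *Let $m\ge2$ and $\gamma=m/(m+1)$. The following hold with fully observed models, so that $\Lambda=1$.*

1. *For $0<\epsilon\le1/m$, there is a family of $\epsilon$-perturbations of a single model on which every learner using fewer than $2^{m-2}$ episodes loses $\epsilon/(12(1-\gamma))$.*
2. *For every prime $q$, there are $q^{4m^2}$ models $M_\omega$, with $(m+1)q^{6m}+2$ states and $q^{2m}$ actions, and POMDPs $P_\omega$ with $d_\pi(P_\omega,M_\omega)\le m/q$ for all $\pi$, such that every learner using at most $\frac12q^{m(m-1)}-1$ episodes loses $1/8$ on the $P_\omega$.*

The first part shows that the order $\epsilon/(1-\gamma)$ is optimal for learners with polynomially many episodes. In the second part, given any polynomial bound on the episodes, we can fix a large $m$ and let $q\to\infty$. The distance then tends to zero and the loss does not. Thus Theorem 6 needs the state-by-state closeness of Definition 4, and its consequence (1) is not enough.

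The proofs occupy the next two sections.

## 4 Proofs of the continuity result

We associate with each model a family of short consistency tests. A correct model nearly passes its tests from every world state. It therefore nearly passes them after conditioning on the preceding observation, even a spurious one. Signed combinations of these conditional tests isolate single model states. This bounds the errors of all candidate models, state by state, in terms of one common envelope. The envelope can only decrease as data accumulate, and this monotonicity replaces the usual dimension argument.

Several ingredients are known. Lemma 9 is a version of the telescoping argument for observable operators (Hsu et al., 2012; Jin et al., 2020). Past observations serve as instruments in Hefny et al. (2015). Tests that distinguish pairs of models are used by Sun et al. (2019), and our penalized exploration rule is in the spirit of Foster et al. (2021). The additional step is the common envelope in Lemmas 11 and 12.

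To treat starting distributions as transitions, we let every POMDP begin at time $-2$ in a new state $\star_1$, move to a new state $\star_2$, and then draw its state at time $0$. These moves ignore the actions. Each new state emits its own new observation, so the learner can simulate both steps. We extend $G_M$ and $\phi$ by the identity on the new symbols, which preserves $\Lambda$ and $\epsilon$. From now on $n$ includes the two new states.

Let $H=1+1/(1-\gamma)$, and let $I$ be an independent random time with
$$\Pr(I=i)=\gamma^{\max\{0,i+1\}}/H,\qquad i\ge-2 .$$

A *test* of a model $M\in\mathcal M$ is a triple $\tau=(a,u,\sigma)$, where $a\in\mathcal A$, $u:\mathcal S\to\mathcal A$ and $\sigma:\mathcal S\times\mathcal X_M\to\{-1,1\}$. To run it, play $a$, observe $s$, play $u(s)$, and observe $s'$. Its score is
$$F_\tau(s,s')=\frac1{2\Lambda}\Big(\sum_x\sigma(s,x)G_M(x|s')-\sum_x\bar\sigma(x)G_M(x|s)\Big),$$
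where
$$\bar\sigma(x)=\sum_{\tilde s,x'}\beta_M(\tilde s|x)\,\alpha_M(x'|x,u(\tilde s))\,\sigma(\tilde s,x').$$
Since $|\bar\sigma|\le1$, we have $|F_\tau|\le1$. For any POMDP $Q$, let $f_Q(\tau,w)$ be the expected score when the test is run in $Q$ from state $w$, and put
$$v_{Q,M}(w)=\max\{f_Q(\tau,w):\tau\text{ is a test of }M\}.$$

**Lemma 9.** *Let $M\in\mathcal M$. Then $f_M(\tau,x)=0$ for every test $\tau$ of $M$ and every state $x$. Moreover, for every POMDP $Q$ and every policy $\pi$,*
$$d_\pi(Q,M)\le\Lambda H\;\mathbb E\,v_{Q,M}(W^I),$$
*where the expectation is taken in $Q$ under $\pi$.*

*Proof.* Let $\alpha,\beta$ be the kernels of $Q$. Define matrices $N_{s,a}(w',w)=\alpha(w'|w,a)\beta(s|w)$, and define $N^M_{s,a}$ in the same way for $M$. Put
$$\Psi(x,w)=\sum_sG_M(x|s)\beta(s|w),\qquad E_{s,a}=\Psi N_{s,a}-N^M_{s,a}\Psi .$$
Taking expectations of the two terms of the score gives
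$$f_Q(\tau,w)=\frac1{2\Lambda}\sum_s\sigma(s,\cdot)^{\top}E_{s,u(s)}\,\alpha(\cdot|w,a).$$
If $Q=M$, then $\Psi$ is the identity and $E_{s,a}=0$. This proves the first claim. In general, define the seminorm $\|b\|_E=\sum_s\max_{a}\|E_{s,a}b\|_1$. Maximizing over $\sigma$, $u$ and $a$ gives
$$\max_a\|\alpha(\cdot|w,a)\|_E=2\Lambda\,v_{Q,M}(w).\tag{2}$$

Consider a history $h_t=(s^{-2},a^{-2},\dots,s^t,a^t)$. Write $N_i,N_i^M,E_i$ for the matrices indexed by $(s^i,a^i)$, and $\pi(h_t)$ for the product of the action probabilities. The probability of $h_t$ in $Q$ is $\pi(h_t)\mathbf 1^\top N_t\cdots N_{-2}\,e$, where $e$ is the unit vector at $\star_1$. The analogous formula holds in $M$.

We have $\mathbf 1^\top\Psi=\mathbf 1^\top$ by Definition 3. The construction of the initial states gives $\Psi e=e$ and $E_{s,a}e=0$. Telescoping therefore yields
$$\mathbf 1^\top N_t\cdots N_{-2}e-\mathbf 1^\top N^M_t\cdots N^M_{-2}e=\sum_{i=-1}^t\mathbf 1^\top N^M_t\cdots N^M_{i+1}\,E_i\,N_{i-1}\cdots N_{-2}e .$$
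We multiply by $\pi(h_t)$, take absolute values and sum over histories.

Fix $i$ and a prefix $h_i$. For a unit vector $z=e_x$, the numbers $\mathbf 1^\top N^M_t\cdots N^M_{i+1}z$, weighted by the later action probabilities, form a probability distribution on the continuations of $h_i$. For a general vector $z$, their weighted absolute sum is thus at most $\|z\|_1$. Summing next over $(s^i,a^i)$ shows that the $i$th term contributes at most
$$\sum_{h_{i-1}}\big\|\pi(h_{i-1})N_{i-1}\cdots N_{-2}e\big\|_E=\sum_{h_{i-1}}\Big\|\sum_w\Pr(h_{i-1},W^{i-1}=w)\,\alpha(\cdot|w,a^{i-1})\Big\|_E .$$
By the triangle inequality and (2), this is at most $2\Lambda\,\mathbb E\,v_{Q,M}(W^{i-1})$. Hence
$$\|Q^\pi_t-M^\pi_t\|_{TV}\le\Lambda\sum_{i=-2}^{t-1}\mathbb E\,v_{Q,M}(W^i).$$
Averaging over $t\ge0$ with weights $(1-\gamma)\gamma^t$ gives the $i$th term the weight $\gamma^{\max\{0,i+1\}}=H\Pr(I=i)$. □

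For the rest of the section, let $P=(\mathcal W,\alpha,\beta,\mu)$ be an $\epsilon$-perturbation of $M^*\in\mathcal M$, with map $\phi$.

**Lemma 10.** *For every test $\tau$ of any $M\in\mathcal M$ and every $w\in\mathcal W$,*
$$|f_P(\tau,w)-f_{M^*}(\tau,\phi(w))|\le8\epsilon .$$

*Proof.* A test involves two transitions and two observations. Coupling these four draws in turn shows that the laws of $(s,s')$ in the two systems differ by at most $4\epsilon$ in total variation. The score lies in $[-1,1]$. □

We now describe the learner. Put
$$\zeta=\min\Big\{\frac1{4n},\frac{(1-\gamma)\delta}{32\Lambda^2}\Big\},\quad K=\Big\lceil\frac n\zeta\Big\rceil,\quad C=4\Lambda^2H,\quad J=\Big\lceil\frac{2\Lambda^2|\mathcal A|^4}{\zeta^4}\ln\frac{4Kn|\mathcal M|^2}{\xi}\Big\rceil .$$
For each triple $j=(M,M',x)$ with $M,M'\in\mathcal M$ and $x\in\mathcal X_{M'}$, fix a test $\tau_j=(a_j,u_j,\sigma_j)$ of $M$ that attains $v_{M',M}(x)$. In round $k=1,\dots,K$, the learner does the following.

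1. It computes from the earlier rounds the losses
$$\ell_k(M)=\max_{i<k}\ \max_{j=(M,M',x)}\frac{|\hat T_i(j)|}{\hat Z_i(j)+\zeta},$$
with $\ell_1=0$, and chooses a model $\hat M_k$ of least loss.
2. It chooses a pair $(M_k,\pi_k)$ that maximizes $d_\pi(\hat M_k,M)-C\ell_k(M)$ over $M\in\mathcal M$ and all policies $\pi$. Call the maximum $g_k$. It is attained, since $d_\pi$ is continuous on the compact product space of policies.
3. It runs $J$ episodes. In each, it draws $I$, follows $\pi_k$ until $S^I$ is observed, and then plays two independent uniformly random actions. For $j=(M,M',x)$, it lets $\hat Z_k(j)$ be the sample mean of $|G_{M'}(x|S^I)|$, and $\hat T_k(j)$ the sample mean of
$$|\mathcal A|^2\;\mathbf 1\big[A^I=a_j,\ A^{I+1}=u_j(S^{I+1})\big]\;G_{M'}(x|S^I)\,F_{\tau_j}(S^{I+1},S^{I+2}).$$

Finally, it returns the model $\hat M_k$ from a round with the smallest $g_k$. It uses $KJ$ episodes, which is polynomially many.

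Given the earlier rounds, the two sample means have expectations
$$Z_k(j)=\mathbb E_k|G_{M'}(x|S^I)|,\qquad T_k(j)=\mathbb E_k\big[G_{M'}(x|S^I)\,f_P(\tau_j,W^I)\big],$$
where $\mathbb E_k$ refers to $P$ under $\pi_k$. All summands are bounded by $\Lambda|\mathcal A|^2$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$,
$$|\hat T_k(j)-T_k(j)|\le\zeta^2\quad\text{and}\quad|\hat Z_k(j)-Z_k(j)|\le\zeta^2\qquad\text{for all }k,j.\tag{3}$$
We assume (3) from here on. Let $\theta=8\epsilon+\zeta$, and let $\nu_k$ be the law of $\phi(W^I)$ in round $k$.

**Lemma 11.** *We have $\ell_k(M^*)\le\theta$ for all $k$. Moreover, for each round $i$ there is a function $\rho_i:\mathcal X_{M^*}\to[0,\infty)$ with $\sum_x\rho_i(x)\le2\Lambda$ such that*
$$\nu_i(x)\,v_{M^*,M}(x)\le(\ell_k(M)+\theta)\,\rho_i(x)\qquad\text{for all }x,\text{ all }M\in\mathcal M\text{ and all }k>i.$$

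*Proof.* Suppose first that $j$ has first entry $M^*$. Lemmas 9 and 10 give $|f_P(\tau_j,w)|\le8\epsilon$ for every $w$, so $|T_i(j)|\le8\epsilon Z_i(j)$. By (3),
$$|\hat T_i(j)|\le8\epsilon\big(\hat Z_i(j)+\zeta^2\big)+\zeta^2\le\theta\big(\hat Z_i(j)+\zeta\big).$$
This proves the first claim.

For the second claim, write $G=G_{M^*}$ and
$$\Delta_x(w)=\sum_sG(x|s)\big(\beta(s|w)-\beta_{M^*}(s|\phi(w))\big).$$
By Definitions 3 and 4,
$$\mathbb E_i\big[G(x|S^I)\mid W^I=w\big]=\mathbf 1[\phi(w)=x]+\Delta_x(w),\qquad\sum_x|\Delta_x(w)|\le2\Lambda\epsilon .\tag{4}$$
Put $z(x)=\mathbb E_i|G(x|S^I)|$ and
$$\rho_i(x)=z(x)+2\zeta+\frac1\theta\,\mathbb E_i|\Delta_x(W^I)| .$$
This function does not depend on $M$. Its sum is at most $\Lambda+2n\zeta+\Lambda/4\le2\Lambda$.

Now take $j=(M,M^*,x)$, so that $Z_i(j)=z(x)$. Lemma 10, followed by (4) and the choice of $\tau_j$, gives
$$
\begin{aligned}
T_i(j)&\ge\mathbb E_i\big[G(x|S^I)\,f_{M^*}(\tau_j,\phi(W^I))\big]-8\epsilon z(x)\\
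&\ge\nu_i(x)\,v_{M^*,M}(x)-\mathbb E_i|\Delta_x(W^I)|-8\epsilon z(x).
\end{aligned}
$$
On the other hand, (3) and the definition of the loss give $T_i(j)\le\ell_k(M)(z(x)+2\zeta)+\zeta^2$. Together,
$$\nu_i(x)\,v_{M^*,M}(x)\le(\ell_k(M)+\theta)(z(x)+2\zeta)+\mathbb E_i|\Delta_x(W^I)|\le(\ell_k(M)+\theta)\rho_i(x).\qquad\square$$

**Lemma 12.** *There is a round $k\le K$ such that $d_{\pi_k}(P,M)\le C(\ell_k(M)+\theta)$ for all $M\in\mathcal M$.*

*Proof.* For $1\le k\le K+1$, define the envelope
$$\lambda_k(x)=\min\Big(\{1/\zeta\}\cup\{\rho_i(x)/\nu_i(x):i<k,\ \nu_i(x)>0\}\Big).$$
Lemma 11 and the bound $v_{M^*,M}\le1\le\theta/\zeta$ give, for $k\le K$,
$$v_{M^*,M}(x)\le(\ell_k(M)+\theta)\,\lambda_k(x)\qquad\text{for all }M\text{ and }x.\tag{5}$$

The functions $\lambda_k$ are nonnegative and nonincreasing in $k$, and $\sum_x\lambda_1(x)\le n/\zeta\le K$. So there is a round $k\le K$ with $\sum_x(\lambda_k(x)-\lambda_{k+1}(x))\le1$. In this round,
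$$\sum_x\nu_k(x)\lambda_k(x)\le1+\sum_x\nu_k(x)\lambda_{k+1}(x)\le1+\sum_x\rho_k(x)\le3\Lambda .$$
Lemma 10 gives $v_{P,M}(w)\le v_{M^*,M}(\phi(w))+8\epsilon$. Using Lemma 9 and (5), we conclude that
$$d_{\pi_k}(P,M)\le\Lambda H\big(3\Lambda(\ell_k(M)+\theta)+8\epsilon\big)\le C(\ell_k(M)+\theta).\qquad\square$$

*Proof of Theorem 6.* Let $k$ be the round from Lemma 12. Since $\ell_k(\hat M_k)\le\ell_k(M^*)\le\theta$,
$$g_k\le d_{\pi_k}(P,\hat M_k)+d_{\pi_k}(P,M_k)-C\ell_k(M_k)\le2C\theta+C\theta=3C\theta .$$
The round $\hat k$ selected by the learner therefore has $g_{\hat k}\le3C\theta$ as well. By the definition of $g_{\hat k}$, every policy $\pi$ satisfies
$$d_\pi(\hat M_{\hat k},M^*)\le g_{\hat k}+C\ell_{\hat k}(M^*)\le4C\theta\le\frac{256\Lambda^2\epsilon}{1-\gamma}+\delta,$$
where we used $H\le2/(1-\gamma)$. Adding (1) gives $d_\pi(P,\hat M)\le\eta$.

Finally, if $\hat\pi$ is optimal for $\hat M$ in a class that contains $\pi$, then
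$$\mathcal R^P_\gamma(\hat\pi)\ge\mathcal R^{\hat M}_\gamma(\hat\pi)-\eta\ge\mathcal R^{\hat M}_\gamma(\pi)-\eta\ge\mathcal R^P_\gamma(\pi)-2\eta.\qquad\square$$

*Proof of Theorem 5.* Learn $\hat M$ as in Theorem 6, and return the optimal memoryless policy for $\hat M$ that Theorem 2 provides. □

## 5 Proofs of the lower bounds

Each construction hides a secret $\omega$, drawn uniformly from a finite set. Each also specifies when an episode *hits* $\omega$, in terms of its first $m$ observations and actions. We use the standard argument for combination locks (cf. Krishnamurthy et al., 2016).

**Lemma 13.** *Suppose that, under every policy, $P_\omega$ and a fixed POMDP $P_\circ$ give the same probability to each observable history of length at least $m$ that does not hit $\omega$. Suppose also that every policy, run in $P_\circ$, hits an independent random $\omega$ with probability at most $p$. Then the output of a learner using at most $N$ episodes in $P_\omega$ hits $\omega$ with probability at most $(N+1)p$, on average over $\omega$.*

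*Proof.* Treat a run of the output as one more episode. We may assume that all episodes last at least $m$ steps. The probability that none of them hits $\omega$ is the same in $P_\omega$ as in $P_\circ$. In $P_\circ$, the learner's record is independent of $\omega$, so a union bound applies. □

Below we use that $\gamma=m/(m+1)$ satisfies $\gamma^{m+1}\ge1/4$ and $\gamma^m\ge1/3$. The first construction uses polynomial fingerprints to prepare many nearly disjoint beliefs. These play the role of the nearly orthogonal features in Du et al. (2020).

*Proof of Theorem 7.* The actions are $0$, $1$ and *look*. For a word $\omega\in\{0,1\}^m$, let $p_\omega(z)=\sum_{i<m}\omega_iz^i$ over $\mathbb F_q$. The model $M_\omega$ is as follows.

- It starts in $(0,z,0)$, with $z$ uniform in $\mathbb F_q$. In a state $(i,z,y)$ with $0\le i<m$, the sensor shows only the stage $i$. An action $a\in\{0,1\}$ replaces $y$ by $y+az^i$ and advances the stage.
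- The last such step leads to a state $(b,c)$. Here $b$ is a fresh uniform bit, and $c=\mathbf 1[y=p_\omega(z)]$ for the updated $y$. The sensor shows $b$ if $c=1$ and a blank otherwise, using symbols distinct from the stages.
- In $(b,c)$, action $b$ leads to *win* and action $1-b$ leads to *lose*.
- The action *look* leads from $(i,z,y)$ to a state labeled $(i,z,y)$, and from $(b,c)$ to a state labeled $b$.

The labeled states, *win* and *lose* are absorbing, and each has its own observation. Only *win* is rewarded, with reward $1$. There are $2mq^2+8$ states, and the observations before and after *look* determine the state.

The world $P_\omega$ has the same dynamics but also records the word $a$ formed by the first $m$ actions. If $a\in\{0,1\}^m$ differs from $\omega$, then $p_a$ and $p_\omega$ agree on a fraction $f_a\le(m-1)/q<\epsilon$ of $\mathbb F_q$. In the state $(b,0)$ with record $a\ne\omega$, let the sensor show $b$ with probability
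$$\frac{\epsilon-f_a}{1-f_a}\le\epsilon .$$
There are no other errors, so $P_\omega$ is an $\epsilon$-perturbation of $M_\omega$.

An episode hits $\omega$ if its first $m$ actions spell $\omega$. After any other binary word, $b$ is shown with probability exactly $\epsilon$, and the subsequent dynamics depend only on $b$. The outcome of an earlier *look* does not depend on $\omega$ either. So Lemma 13 applies with $p=2^{-m}$, where $P_\circ$ is the model in which $c=1$ independently with probability $\epsilon$.

With fewer than $2^{m-2}$ episodes, the output hits with probability at most $1/4$. Given a miss, it wins with probability at most $(1+\epsilon)/2\le5/8$. Its average reward is therefore at most $\frac34\gamma^{m+1}$. The deterministic memoryless policy that plays $\omega_i$ at stage $i$, and then the displayed bit, has reward $\gamma^{m+1}$. The difference is at least $1/16$. □

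*Proof of Theorem 8.* For the first part, the model has actions $0,1$ and passes through $m$ stages regardless of the actions. A game follows. At each step the state is a fresh uniform bit, and the agent must play that bit or fall into an absorbing state. The two observations of the game have reward $1$, and all others have reward $0$.

The world $P_\omega$ records whether the first $m$ actions spell $\omega\in\{0,1\}^m$, which counts as a hit. After a hit, the sensor is exact. After a miss, it flips each bit of the game with probability $\epsilon$. Lemma 13 applies with $p=2^{-m}$, where $P_\circ$ always has the noisy sensor.

The best deterministic memoryless policy has reward $\gamma^m$. After a miss, each step of the game is survived with conditional probability at most $1-\epsilon$, so the reward is at most
$$\frac{\gamma^m(1-\gamma)}{1-\gamma(1-\epsilon)}=\frac{\gamma^m}{1+m\epsilon}.$$
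The output misses with probability at least $3/4$. Hence the learner loses
$$\frac34\,\gamma^m\frac{m\epsilon}{1+m\epsilon}\ge\frac{m\epsilon}8\ge\frac{\epsilon}{12(1-\gamma)}.$$

For the second part, we check a sequence of answers by random linear combinations, an idea from probabilistic verification (Freivalds, 1977; Lund et al., 1992). Let $V=\mathbb F_q^{2m}$, and let the secret $\omega$ be a linear map $V\to V$. The actions are the elements of $V$.

The model $M_\omega$ has the visible states $(i,x,y,z)$, with $0\le i\le m$ and $x,y,z\in V$, and the absorbing states *win* and *lose*. It starts in $(0,0,0,z)$ with $z$ uniform. For $i<m$, action $a$ leads to
$$(i+1,\ x+cz,\ y+ca,\ z'),$$
where $c\in\mathbb F_q$ and $z'\in V$ are fresh and uniform. From stage $m$ the model moves to *win* if $y=\omega x$, and to *lose* otherwise. Only *win* is rewarded, with reward $1$.

Call an action *correct* if $a=\omega z$, and say that an episode hits $\omega$ if its first $m$ actions are correct. The world $P_\omega$ keeps a hidden flag recording whether all actions so far were correct, and it moves to *win* only after a hit. In $P_\circ$ the agent always loses.

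The systems $P_\omega$ and $M_\omega$ differ only when some action is incorrect and yet $y=\omega x$ at stage $m$. Each step adds $c(a-\omega z)$ to $y-\omega x$. Unless both $y-\omega x$ and $a-\omega z$ vanish, the result vanishes for at most one value of $c$. A union bound over the steps gives $d_\pi(P_\omega,M_\omega)\le m/q$ for all $\pi$.

Now fix an episode of $P_\circ$ whose vectors $z_0,\dots,z_{m-1}$ have rank $\varrho$. A uniform $\omega$ makes all its actions correct with probability at most $q^{-2m\varrho}$. Each $z_i$ lies in the span of the earlier ones with conditional probability at most $q^{-m}$. Hence
$$\mathbb E\,q^{-2m\varrho}\le(q^{-2m}+q^{-m})^m\le q^{-m(m-1)}.$$
By Lemma 13, the output hits with probability at most $1/2$, so its average reward is at most $\gamma^{m+1}/2$. The memoryless policy $a=\omega z$ has reward $\gamma^{m+1}$. The difference is at least $1/8$. □

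## 6 Discussion

For revealing models, the continuity bound for planning has a counterpart for learning with the same order in $\epsilon$ and $1/(1-\gamma)$. For given $\Lambda$, the size of the model affects how many episodes are needed but not the accuracy that can be reached. Models revealed by one observation and by two observations can both be learned when they are exact, yet only the former retain this dimension-free accuracy under perturbation.

Several questions remain. The best exponent of $\Lambda$ lies between $1$ and $2$, and we have not determined it. We also make no claim about running time. Our learner searches the model class and optimizes over policies, and memoryless planning in general POMDPs is already NP-hard (Vlassis et al., 2012). It would be interesting to know whether the same accuracy can be reached efficiently with a planning oracle, and whether restarts can be avoided.
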